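\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{When the largest hole determines the error:\\
scattered data and mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
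We study how well a periodic function of $d\ge2$ variables, with mixed
smoothness $r>1/p$ in $L_p$, $0<p<\infty$, can be recovered in $L_q$,
$1<q\le\infty$, from its values on an arbitrary finite set.
Let $v$ be the volume of the largest axis-parallel box that avoids the set,
and let $\rho=r-1/p+1/q$.
If $\rho<r/d$, the worst-case error is $v^\rho$ up to a power of $\log(1/v)$,
and up to constants for Besov spaces with small fine index.
If $\rho=r/d$, it is $v^{\rho+o(1)}$.
The threshold is sharp: if $\rho>r/d$, sets with comparable $v$ can have errors
that differ by a power of $v$.
For $p\ge1$ we also bound the error in terms of the discrepancy, with the sharp
exponent $\min\{\rho,r/2\}$ up to an arbitrarily small loss.
In particular, kernel interpolation on any low-discrepancy sets has the optimal
polynomial rate in the uniform norm on $H^\alpha_{\rm mix}$ for
$1/2<\alpha\le1$, in every dimension.
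\end{abstract}

\section{Introduction}
\label{sec:intro}

The recovery of functions with mixed smoothness is by now well understood
if the sampling points can be chosen freely. Optimal points for
$L_2$-approximation exist by~\cite{DKU}, they can be computed in polynomial time
by the work of Chkifa, Dolbeault, Krieg and Ullrich~\cite{CDKU}, and explicit
ones were found in~\cite{KNU,OSR}.
Much less is known about the quality of a \emph{given} point set.

For a space $F$ of continuous functions and a finite set $P$, this quality is
measured by
\[
e(P,F,L_q):=\sup\big\{\|f\|_q\colon \|f\|_F\le1,\ f|_P=0\big\},
\qquad 1\le q\le\infty.
\]
No method based on the values on $P$ has a smaller worst-case error on the unit
ball of $F$. Any method that returns an interpolant from the unit ball attains
it up to a constant. For isotropic smoothness, the quantity has a simple
geometric description.

\begin{prop}[\cite{NWW,NT}, see also \cite{KS}]
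\label{prop:iso}
Let $\Omega\subset\R^d$ be a bounded convex domain, $1\le p\le q\le\infty$, and
let $r>d/p$ be an integer. For all finite non-empty $P\subset\Omega$,
\[
e\big(P,W^r_p(\Omega),L_q\big)\asymp
\Big(\sup_{x\in\Omega}\dist(x,P)\Big)^{r-d/p+d/q}.
\]
\end{prop}

The experiments in \cite[Section~6]{CDKU} reflect this result. In the isotropic
case, each point selected by the algorithm of that paper excludes a roughly
round neighborhood from further selection. For mixed smoothness the
neighborhoods look like hyperbolic crosses, and the authors point out that no
theorem supports this observation. This leads to the question whether
Proposition~\ref{prop:iso} has an analogue for mixed smoothness.

The region $\{x\colon\prod_i|x_i-z_i|\le v\}$ is the union of the boxes of
volume $v$ that contain $z$, so the natural holes are boxes of arbitrary shape.
All boxes in this paper are axis-parallel. The \emph{dispersion} of a finite set
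$P\subset\T^d=[0,1)^d$ is
\[
\disp(P):=\sup\big\{|B|\colon B\subset[0,1]^d\text{ an open box},\
B\cap P=\emptyset\big\}.
\]
A bump in an empty box gives a lower bound for the error. The difficulty with
upper bounds is that a function can vanish on $P$ without being confined to a
hole. For example, $\cos(2\pi mx_1)-\cos(2\pi mx_2)$ has a mixed norm of order
$m^r$, although it has a zero in every closed box of volume $m^{-2}$.
We find the exact range of parameters in which such cancellations do not affect
the polynomial order of the error.

Let $\B^r_{p,\theta}$ be the periodic Besov space of mixed smoothness, see
Section~\ref{sec:inequalities}. Throughout the paper,
\begin{equation}\label{eq:standing}
d\ge2,\qquad 0<p<\infty,\qquad 0<\theta\le\infty,\qquad r>\frac1p,\qquad
1<q\le\infty,
\end{equation}
and we write
\[
\rho:=r-\frac1p+\frac1q\qquad\text{and}\qquad e(P):=e(P,\B^r_{p,\theta},L_q).
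\]
Implied constants may depend on these parameters and on auxiliary exponents,
but never on the point set or the function. Logarithms are in base~2.

\begin{theorem}
\label{thm:main}
Assume~\eqref{eq:standing}.
\begin{enumerate}[(a)]
\item If $\rho<r/d$, there is $\theta_0=\theta_0(d,r,p,q)>0$ such that every
finite set $P\subset\T^d$, with $v=\disp(P)$, satisfies
\[
v^\rho\;\lesssim\; e(P)\;\lesssim\;
v^\rho\,\big(\log(2/v)\big)^{d(1/\theta_0-1/\theta)_+}.
\]
For $p\ge1$, one can take $\theta_0=1-d\rho/r$.
\item If $\rho=r/d$ and $\eps>0$, every such set satisfies
$v^\rho\lesssim e(P)\lesssim v^{\rho-\eps}$.
\item If $\rho>r/d$, then for every integer $\ell\ge2d$ there are sets $P_\ell$
and $S_\ell$, both with $O(2^\ell\ell^{d-1})$ points and dispersion between
$2^{-\ell}$ and $4^d\,2^{-\ell}$, such that
\[
e(S_\ell)\lesssim 2^{-\ell\min\{\rho,r\}}\,\ell^{d-1}
\qquad\text{and}\qquad
e(P_\ell)\gtrsim 2^{-\ell\gamma},
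\]
where
\[
\gamma:=\frac r2-\frac{d-2}{2d-2}\Big(\frac1p-\frac1q\Big)_+<\min\{\rho,r\}.
\]
\end{enumerate}
\end{theorem}

Thus the largest empty box determines the polynomial order of the error if and
only if $\rho\le r/d$. In (a) and (b), nothing is assumed about the number,
the separation or the structure of the points.

\begin{remark}[Sobolev spaces]
For $1<p<\infty$, the mixed Sobolev space $\W^r_p$ lies between
$\B^r_{p,\min\{p,2\}}$ and $\B^r_{p,\max\{p,2\}}$, see \cite[Section~3.4]{DTU}.
All our bounds therefore hold for $\W^r_p$, with $\theta=\max\{p,2\}$ in the
upper bounds. The Hilbert spaces in~\cite{CDKU} are
$H^\alpha_{\rm mix}=\B^\alpha_{2,2}$, with equivalent norms.
\end{remark}

\begin{remark}[The setting of the experiments]
The mixed smoothness experiments in~\cite{CDKU} use $H^1_{\rm mix}$ with $d=2$.
For the uniform norm, this is exactly the borderline case~(b), and every point
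set has error $\disp(P)^{1/2+o(1)}$. For the $L_2$-norm, part~(c) applies: the
error of a set of dispersion $v$ can be as small as $v\log(1/v)$ and as large as
$v^{1/2}$. The absence of large empty hyperbolic crosses is a weaker condition
than the absence of large empty boxes, so it does not guarantee a near-optimal
$L_2$-error either.
\end{remark}

The upper bounds in (a) and (b) come from a sampling inequality, which we state
in Section~\ref{sec:inequalities} together with a version for the discrepancy.
Section~\ref{sec:recovery} contains consequences for sampling recovery.
The sampling inequality is proved in Section~\ref{sec:proofs}, and the
constructions in Section~\ref{sec:construction} complete the proof of
Theorem~\ref{thm:main}.

\section{Sampling inequalities}
\label{sec:inequalities}

Fix an even function $\varphi\in C^\infty(\R)$ that equals $1$ on $[-1,1]$ and
vanishes outside $[-2,2]$. Put $\varphi_0=\varphi$ and
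$\varphi_j=\varphi(2^{-j}\cdot)-\varphi(2^{1-j}\cdot)$ for $j\ge1$.
For $k\in\N_0^d$, let $|k|=k_1+\dots+k_d$ and
\[
f_k:=K_k*f,\qquad
K_k(x):=\sum_{\xi\in\Z^d}\varphi_{k_1}(\xi_1)\cdots\varphi_{k_d}(\xi_d)\,
e^{2\pi{\rm i}\xi\cdot x}.
\]
The space $\B^r_{p,\theta}$ is defined by the quasi-norm
\[
\|f\|_{\B^r_{p,\theta}}:=\big\|\big(2^{r|k|}\|f_k\|_p\big)_{k}\big\|_{\ell_\theta}.
\]
For $0<u<\infty$, we also use the limiting quasi-norm
\[
X_u(f):=\big\|\big(2^{|k|/u}\|f_k\|_u\big)_k\big\|_{\ell_{\bar u}},
\qquad \bar u:=\min\{u,1\}.
\]
If either one is finite, $\sum_kf_k$ converges uniformly by~\eqref{eq:nik} below,
and $f$ denotes this continuous function. We write
$\|f\|_P:=\max_{x\in P}|f(x)|$ and
$\|f\|_{w,\infty}:=\sup_{\lambda>0}\lambda\,|\{|f|>\lambda\}|^{1/w}$.

The geometry of the point set enters only through two estimates. The first shows
that small dispersion gives a bound in which the integrability improves from $u$
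to $du$.

\begin{prop}
\label{prop:disp}
Let $0<u<\infty$ and $X_u(f)<\infty$. For every finite $P\subset\T^d$,
\[
\|f\|_{du,\infty}\;\lesssim\;\|f\|_P+\disp(P)^{1/(du)}\,X_u(f).
\]
\end{prop}

For evenly distributed points, $d$ can be replaced by $2$. Let
\[
\disc(P):=\inf_\sigma\,\sup_{y\in[0,1]^d}
\big|\sigma\big([0,y)\big)-y_1\cdots y_d\big|,
\]
where $\sigma$ runs over the non-negative measures on $P$. This number is at most
the usual star discrepancy, which corresponds to equal weights.

\begin{prop}
\label{prop:disc}
Let $1\le u<\infty$ and $X_u(f)<\infty$. For every finite $P\subset\T^d$,
\[
\sup_k\|f_k\|_{2u}\;\lesssim\;\|f\|_P+\disc(P)^{1/(2u)}\,X_u(f).
\]
\end{prop}

In both estimates, $X_u(f)$ can be bounded by interpolation between the left-hand
side and the norm of $\B^r_{p,\theta}$. Solving the resulting inequality leads to
the following theorem.

\begin{theorem}
\label{thm:sampling}
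Assume~\eqref{eq:standing}, and let $P\subset\T^d$ be finite and $0<h\le1$.
Suppose that
\[
\kappa=d\ \text{ and }\ \disp(P)\le h,
\qquad\text{or}\qquad
\kappa=2,\ \ p\ge1\ \text{ and }\ \disc(P)\le h.
\]
If $\|f\|_{\B^r_{p,\theta}}\le1$ and $\|f\|_P\le h^{r/\kappa}$, then
\[
\|f\|_q\;\lesssim\;
\begin{cases}
h^{\rho}\,(\log(2/h))^{d(1/\theta_0-1/\theta)_+}
 &\text{if }\rho<r/\kappa,\\[1mm]
h^{r/\kappa}\,(\log(2/h))^{\beta}
 &\text{if }\rho\ge r/\kappa\text{ and }q<\infty,\\[1mm]
h^{r/\kappa-\eps}
 &\text{if }\rho\ge r/\kappa\text{ and }q=\infty.
\end{cases}
\]
Here $\eps>0$ is arbitrary, and $\theta_0,\beta>0$ depend only on
$d,\kappa,r,p,q$. For $p\ge1$, one can take $\theta_0=1-\kappa\rho/r$.
\end{theorem}

For the discrepancy, the exponent $\min\{\rho,r/2\}$ cannot be increased for any
choice of the parameters, see Example~\ref{ex:lattice}. For the dispersion,
Theorem~\ref{thm:main} shows that $\min\{\rho,r/d\}$ cannot be increased if $d=2$
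or $\rho\le r/d$.

\begin{remark}[Comparison with earlier results]
Sampling inequalities for scattered data are usually stated in terms of the
largest empty ball~\cite{NWW}. Its radius can be of order $v^{1/d}$ for a set of
dispersion $v$. For $r-1/p<1$, H\"older continuity then gives the uniform bound
$v^{(r-1/p)/d}$. In the range of Theorem~\ref{thm:main}(a), our exponent is $d$
times larger.

Estimates that make use of mixed smoothness are known for structured sets, such
as sparse grids~\cite{BU,RW}, lattices~\cite{BKUV,KWW} and digital
nets~\cite{ZKH}. They rely on a product or group structure. Dispersion has been
used for the recovery of rank-one tensors~\cite{BDDG} and for the discretization
of trigonometric polynomials with rectangular spectra~\cite{T18}. We know of no
earlier matching upper and lower bounds for arbitrary point sets in spaces of
mixed smoothness.
\end{remark}

\section{Sampling recovery}
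\label{sec:recovery}

For a small fine index, we obtain an exact description of the optimal point sets.

\begin{coro}
\label{cor:optimal}
Assume~\eqref{eq:standing}, $\rho<r/d$ and $\theta\le\theta_0$. A sequence of
$n$-point sets $P_n$ satisfies $e(P_n)\lesssim\inf_{\#P=n}e(P)$ if and only if
$\disp(P_n)\lesssim1/n$.
\end{coro}

\begin{proof}
By Theorem~\ref{thm:main}(a), $e(P)\asymp\disp(P)^\rho$. Every $n$-point set has
dispersion at least $1/(n+1)$, and Hammersley sets have dispersion $O(1/n)$
by~\cite{RT}.
\end{proof}

The corollary includes some $L_2$-approximation problems, for instance $d=q=2$,
$p=1/2$ and $2<r<3$.

For the reproducing kernel Hilbert space $H^\alpha_{\rm mix}$, $\alpha>1/2$, let
$I_Pf$ be the kernel interpolant of $f$ on $P$. As $f-I_Pf$ is the orthogonal
projection of $f$ onto the functions that vanish on $P$, we have
\[
E(P):=\sup_{\|f\|_{H^\alpha_{\rm mix}}\le1}\|f-I_Pf\|_\infty
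=e(P,H^\alpha_{\rm mix},L_\infty).
\]

\begin{coro}
\label{cor:kernel}
Let $d\ge2$, $\alpha>1/2$ and $\eps>0$.
\begin{enumerate}[(a)]
\item If $\alpha\le\frac{d}{2d-2}$, every finite set $P$ satisfies
\[
\disp(P)^{\alpha-1/2}\lesssim E(P)\lesssim\disp(P)^{\alpha-1/2-\eps}.
\]
If $\alpha>\frac{d}{2d-2}$, the upper bound fails for small $\eps$.
\item If the $n$-point sets $P_n$ have star discrepancy $n^{-1+o(1)}$, then
\[
E(P_n)\lesssim n^{-\min\{\alpha-1/2,\;\alpha/2\}+\eps},
\]
with a constant that also depends on the discrepancy bound.
For $\alpha\le1$, no sequence of $n$-point sets has a better polynomial rate.
\end{enumerate}
\end{coro}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:sampling} with $p=\theta=2$,
$r=\alpha$ and $q=\infty$. The last claim follows from~\eqref{eq:lower} below and
$\disp(P)\ge1/(n+1)$.
\end{proof}

\begin{remark}[Logarithms]
The logarithm in Theorem~\ref{thm:main}(a) cannot be dropped for all $\theta$.
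Every $n$-point set has $E(P)\gtrsim n^{1/2-\alpha}(\log n)^{\alpha(d-1)}$
by~\cite{T93}, and this includes sets of dispersion $O(1/n)$.
\end{remark}

\begin{example}[Kriging in the plane]
Consider the Gaussian field on $[0,1]^2$ with covariance
$\exp(-|x_1-y_1|-|x_2-y_2|)$, observed on $P$. Its reproducing kernel Hilbert
space is the non-periodic space $H^1_{\rm mix}([0,1]^2)$, and its largest
conditional variance is the square of the worst-case uniform error. Even
reflection in both variables maps this space boundedly into the periodic one.
After rescaling to the unit square, the reflected design has dispersion at most
$\disp(P)$. By Corollary~\ref{cor:kernel}(a), and a bump function for the lower
bound, the largest conditional variance of every design is
$\disp(P)^{1+o(1)}$ as $\disp(P)\to0$.
\end{example}

\section{Proofs of the sampling inequalities}
\label{sec:proofs}

\subsection{Recap on trigonometric polynomials and weak norms}

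Let $g$ be a trigonometric polynomial of degree at most $2^{k_i+1}$ in $x_i$ for
each $i$. We use the following standard facts, see
\cite[Sections~1.6 and~3.3]{ST} for (i) and (ii), and \cite[Chapter~1]{G} for
(iii) and (iv).

\begin{enumerate}[(i)]
\item For $0<u<\infty$, the Bernstein and Plancherel--P\'olya inequalities read
\[
\|\partial_ig\|_u\lesssim2^{k_i}\|g\|_u
\qquad\text{and}\qquad
\sum_Q\sup_Q|g|^u\lesssim2^{|k|}\|g\|_u^u,
\]
where $Q$ runs over the dyadic boxes with sides $2^{-k_1},\dots,2^{-k_d}$.
\item For $0<a\le b\le\infty$, Nikol'skii's inequality reads
\begin{equation}\label{eq:nik}
\|g\|_b\lesssim2^{|k|(1/a-1/b)}\|g\|_a.
\end{equation}
\item For distinct $a,b\in(0,\infty]$, $0<t<1$ and $1/u=(1-t)/a+t/b$, every
measurable $f$ satisfies
\begin{equation}\label{eq:interp}
\|f\|_u\lesssim\|f\|_{a,\infty}^{1-t}\,\|f\|_b^t.
\end{equation}
\item For $1<w<\infty$, the quasi-norm $\|\cdot\|_{w,\infty}$ is equivalent to a
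translation-invariant norm. Since $\|K_k\|_1\lesssim1$, it follows that
$\|f_k\|_{w,\infty}\lesssim\|f\|_{w,\infty}$.
\end{enumerate}

By (ii) and (iii),
$\|g\|_\infty\lesssim2^{|k|/(2w)}\|g\|_{w,\infty}^{1/2}\|g\|_\infty^{1/2}$.
Solving for $\|g\|_\infty$ and using (iii) once more gives
\begin{equation}\label{eq:weak-nik}
\|g\|_b\lesssim2^{|k|(1/w-1/b)}\|g\|_{w,\infty},\qquad 0<w<b\le\infty.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:disp}}

We cut each coordinate axis into intervals on which $f$ is close to a polynomial.
This produces a grid that depends on $f$. Its large cells contain enough points
of $P$ to make $f$ small there, and its small cells have small total volume.
The adaptive partition is in the spirit of Birman and Solomyak~\cite{BS}. The
product of $d$ univariate counts resembles the Loomis--Whitney
inequality~\cite{LW}, and Markov's inequality is used as in~\cite{NWW}.

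Fix an integer $\nu\ge\max\{2,1/u\}$. For a closed interval $I\subset[0,1]$, let
$L^i_I$ be Lagrange interpolation in the variable $x_i$ at $\nu$ equidistant
nodes of $I$, including the endpoints. Its norm with respect to the supremum over
$I$ depends only on $\nu$. Put
\[
\omega_i(f,I):=\sup\big\{|f(x)-L^i_If(x)|\colon x\in[0,1]^d,\ x_i\in I\big\}.
\]

\begin{lemma}
\label{lem:variation}
For every $i$ and every finite family $\mathcal I$ of closed subintervals of
$[0,1]$ with disjoint non-empty interiors,
\[
\sum_{I\in\mathcal I}\omega_i(f,I)^u\lesssim X_u(f)^u.
\]
\end{lemma}

\begin{proof}
We first treat one block $f_k$. For the closed dyadic intervals $J\subset[0,1]$
of length $2^{-k_i}$, let
\[
G(J):=\sup_{x\colon x_i\in J}
\big(|f_k(x)|+2^{-\nu k_i}|\partial_i^\nu f_k(x)|\big).
\]
By (i), $\sum_JG(J)^u\lesssim2^{|k|}\|f_k\|_u^u$. The boundedness of $L_I^i$ and
the remainder formula for Lagrange interpolation give
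\[
\omega_i(f_k,I)\lesssim\min\{1,2^{k_i}|I|\}^\nu\max_{J\cap I\ne\emptyset}G(J).
\]
Among the intervals $I\in\mathcal I$ that meet a fixed $J$, at most two are not
contained in $J$. Hence $\sum_{I\cap J\neq\emptyset}\min\{1,2^{k_i}|I|\}\le3$.
As $\nu u\ge1$, we get
\[
\sum_{I\in\mathcal I}\omega_i(f_k,I)^u\lesssim\sum_JG(J)^u
\lesssim2^{|k|}\|f_k\|_u^u.
\]
The claim follows since $\omega_i(f,I)\le\sum_k\omega_i(f_k,I)$ and
$\|\cdot\|_{\ell_u}^{\bar u}$ is subadditive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disp}]
Write $v=\disp(P)$ and $X=X_u(f)$, and let $\tau>0$. By uniform continuity of
$f$, the map $b\mapsto\omega_i(f,[a,b])$ is continuous and tends to $0$ as
$b\downarrow a$. Starting from $a=0$, take the first $b$ at which it equals
$\tau$, or $b=1$ if there is none, and repeat from $b$. Every interval except the
last has $\omega_i=\tau$. By Lemma~\ref{lem:variation}, this partitions the
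$i$-th axis into at most $1+C(X/\tau)^u$ intervals, each with
$\omega_i(f,I)\le\tau$.

Let $B=I_1\times\dots\times I_d$ be a cell of the product of these partitions,
and consider the polynomial $\pi:=L^1_{I_1}\cdots L^d_{I_d}f$. The identity
\[
f-\pi=\sum_{i=1}^dL^1_{I_1}\cdots L^{i-1}_{I_{i-1}}\big(f-L^i_{I_i}f\big)
\]
shows that $|f-\pi|\le C_1\tau$ on $B$, with $C_1=C_1(d,\nu)$.

Let $M=4d\nu^2$ and suppose that $|B|>M^dv$. Cut each side of $B$ into $M$ equal
parts. Each of the $M^d$ resulting boxes has volume larger than $v$ and therefore
contains a point of $P$. By Markov's inequality,
$|\partial_i\pi|\le2\nu^2|I_i|^{-1}\sup_B|\pi|$ on $B$, so $\pi$ varies by at
most $\frac12\sup_B|\pi|$ on each of these boxes. Thus
$\sup_B|\pi|\le2\max_{P\cap B}|\pi|$, and
\[
\sup_B|f|\le2\|f\|_P+3C_1\tau.
\]

Now let $4\|f\|_P<\lambda\le\|f\|_\infty$ and choose $\tau=\lambda/(6C_1)$.
Then $\{|f|>\lambda\}$ is covered by the cells of volume at most $M^dv$.
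As $\lambda\le\|f\|_\infty\lesssim X$ by~\eqref{eq:nik}, we obtain
\[
|\{|f|>\lambda\}|\le M^dv\,\big(1+C(X/\tau)^u\big)^d
\lesssim v\,(X/\lambda)^{du}.
\]
For $\lambda>\|f\|_\infty$ the set is empty, and for $\lambda\le4\|f\|_P$ we use
that its measure is at most $1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:disc}}

Let $\sigma$ be a non-negative measure on $P$, and let $\delta$ be the
corresponding supremum in the definition of $\disc(P)$. It suffices to prove the
bound with $\delta$ in place of $\disc(P)$. Write $X=X_u(f)$ and let $\mu$ be
Lebesgue measure.

For absolutely continuous $g$ on $[0,1]$, put
$\|g\|_V=\|g\|_\infty+\|g'\|_1$. This norm is submultiplicative and does not
increase when $g$ is replaced by $|g|$. The representation
$g(x)=g(1)-\int_0^1g'(y)\mathbf 1_{[0,y)}(x)\,dy$ yields the Koksma--Hlawka
inequality for products,
\begin{equation}\label{eq:KH}
\Big|\int\prod_{i=1}^dg_i(x_i)\,d(\mu-\sigma)(x)\Big|
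\le\delta\prod_{i=1}^d\|g_i\|_V.
\end{equation}
For $j\in\N_0^d$, let $V_j$ be the kernel with Fourier coefficients
$\prod_i\varphi(2^{-j_i-1}\xi_i)$, so that $f_j=V_j*f_j$. Both $K_j$ and $V_j$
are products whose $i$-th factor has $L_1$-norm $O(1)$ and $V$-norm $O(2^{j_i})$,
uniformly under translations.

If $2^{|k|}\delta>1$, then \eqref{eq:nik} already gives
\[
\|f_k\|_{2u}\lesssim2^{|k|/(2u)}\|f_k\|_u\le2^{-|k|/(2u)}X\le\delta^{1/(2u)}X.
\]
Suppose that $2^{|k|}\delta\le1$, and fix $z\in\T^d$. By~\eqref{eq:KH},
\begin{equation}\label{eq:mass}
\int|K_k(z-x)|\,d\sigma(x)\lesssim\|K_k\|_1+\delta2^{|k|}\lesssim1.
\end{equation}
Hence the measure $d\chi(x):=K_k(z-x)\,d(\mu-\sigma)(x)$ has total variation
$O(1)$. The functions $T_j(y):=\int V_j(x-y)\,d\chi(x)$ therefore satisfy
$\|T_j\|_1\lesssim1$. By~\eqref{eq:KH}, they also satisfy
$\|T_j\|_\infty\lesssim\delta2^{|k|+|j|}$. H\"older's inequality yields
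\[
\Big|\int f_j\,d\chi\Big|=\Big|\int f_jT_j\,d\mu\Big|
\le\|f_j\|_u\,\|T_j\|_1^{1-1/u}\|T_j\|_\infty^{1/u}
\lesssim(\delta2^{|k|})^{1/u}\,2^{|j|/u}\|f_j\|_u.
\]
We sum over $j$ and use $f_k(z)=\int f\,d\chi+\int f(x)K_k(z-x)\,d\sigma(x)$.
With~\eqref{eq:mass}, this gives
\[
\|f_k\|_\infty\lesssim\|f\|_P+(\delta2^{|k|})^{1/u}X.
\]
If the first term is the larger one, then $\|f_k\|_{2u}\lesssim\|f\|_P$.
Otherwise,
$\|f_k\|_{2u}^2\le\|f_k\|_\infty\|f_k\|_u\lesssim\delta^{1/u}X^2$. \qed

\subsection{Proof of Theorem~\ref{thm:sampling}}

Let $f$, $h$ and $\kappa$ be as in the theorem, and put
\[
s:=r-\frac1p>0,\qquad a_k:=2^{r|k|}\|f_k\|_p,\qquad
\ell:=\Big\lceil\frac{2r}s\log\frac2h\Big\rceil.
\]
Since $\|(a_k)\|_{\ell_\theta}\le1$, we have for every $\eta>0$ that
\begin{equation}\label{eq:Lambda}
\Big(\sum_{|k|\le\ell}a_k^\eta\Big)^{1/\eta}\le
\Lambda(\eta):=(\ell+1)^{d(1/\eta-1/\theta)_+}.
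\end{equation}
For $p\le u\le\infty$, inequality~\eqref{eq:nik} gives
$2^{|k|/u}\|f_k\|_u\lesssim2^{-s|k|}$, and so
\begin{equation}\label{eq:tail}
\big\|\big(2^{|k|/u}\|f_k\|_u\big)_{|k|>\ell}\big\|_{\ell_{\bar u}}
\lesssim2^{-s\ell/2}\le h^r.
\end{equation}
In particular, $\sum_{|k|>\ell}\|f_k\|_\infty\lesssim h^r$.

\begin{lemma}
\label{lem:bootstrap}
Let $1<w<\infty$ satisfy $w\ge\kappa p$ and $s+1/w\ge r/\kappa$. With
$u=w/\kappa$ and $t=1/(ur)$, we have
\[
Y_w:=\sup_k\|f_k\|_{w,\infty}\lesssim h^{r/\kappa}\,\Lambda(t\bar u).
\]
\end{lemma}

\begin{proof}
Note that $u\ge p$, so $0<t<1$, and that $Y_w$ is finite since $f$ is bounded.
In the dispersion case we apply Proposition~\ref{prop:disp} and (iv). In the
discrepancy case we have $u\ge1$ and apply Proposition~\ref{prop:disc}.
Both give
\begin{equation}\label{eq:start}
Y_w\lesssim h^{r/\kappa}+h^{1/w}X_u(f).
\end{equation}
Define $u^*$ by $1/u^*=(1-t)/w+t/p$. The assumption $s+1/w\ge r/\kappa$ means
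that $1/p-1/w\le r(1-1/\kappa)$. Therefore
\[
\frac1{u^*}=\frac1w+\frac{\kappa}{wr}\Big(\frac1p-\frac1w\Big)
\le\frac\kappa w=\frac1u,
\]
and \eqref{eq:interp} yields
\[
2^{|k|/u}\|f_k\|_u\le2^{tr|k|}\|f_k\|_{u^*}\lesssim Y_w^{1-t}a_k^t.
\]
Using this for $|k|\le\ell$, together with \eqref{eq:Lambda} and~\eqref{eq:tail},
we find $X_u(f)\lesssim Y_w^{1-t}\Lambda(t\bar u)^t+h^r$.
As $1/w=tr/\kappa$, inequality~\eqref{eq:start} becomes
\[
Y_w\lesssim h^{r/\kappa}+Y_w^{1-t}\big(h^{r/\kappa}\Lambda(t\bar u)\big)^t.
\]
By Young's inequality, $Y_w$ can be absorbed into the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
\emph{The case $\rho<r/\kappa$.}
Define $w$ by $1/w=r/\kappa-s$. Since $\rho=s+1/q$, we have $0<w<q$.
Moreover, $\kappa/w=r-\kappa s<1/p$, so that $w>\kappa p$.

We may assume that $w>1$. This is automatic for $p\ge1$. If $w\le1$, we use $q>1$
to choose $r'$ with $\rho<r'/\kappa<s+1$. Then $s<r'<r$. With $1/p'=r'-s$,
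inequality~\eqref{eq:nik} gives
$\B^r_{p,\theta}\hookrightarrow\B^{r'}_{p',\theta}$. For the new parameters, $s$
and $\rho$ are unchanged, $\rho<r'/\kappa$, and the new value of $w$ exceeds $1$.
As $h^{r/\kappa}\le h^{r'/\kappa}$, it is enough to treat them.

Let $\eta=1-\kappa\rho/r\in(0,1)$. By \eqref{eq:weak-nik} and~\eqref{eq:nik},
\[
\|f_k\|_q\lesssim2^{(r/\kappa-\rho)|k|}\,Y_w
\qquad\text{and}\qquad
\|f_k\|_q\lesssim2^{-\rho|k|}a_k.
\]
Since $(1-\eta)(r/\kappa-\rho)=\eta\rho$, a geometric mean of the two bounds is
$\|f_k\|_q\lesssim Y_w^{1-\eta}a_k^\eta$. Lemma~\ref{lem:bootstrap} now gives
\[
\|f\|_q\lesssim Y_w^{1-\eta}\Lambda(\eta)^\eta+h^r
\lesssim h^\rho\,\Lambda(\theta_0),\qquad\theta_0:=\min\{\eta,t\bar u\}.
\]
If $p\ge1$, then $\bar u=1$ and $t=1-\kappa s/r\ge\eta$, so $\theta_0=\eta$.

\smallskip
\emph{The case $\rho\ge r/\kappa$ and $q<\infty$.}
Take $w=\max\{q,\kappa p\}$. Both $q$ and $\kappa p$ satisfy the condition
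$s+1/w\ge r/\kappa$, so Lemma~\ref{lem:bootstrap} applies. By (iv),
\[
\|f\|_{w,\infty}\le A:=C\big((\ell+1)^dY_w+h^r\big)
\]
for some $C\ge1$. Integrating the distribution function of $f$ gives
\[
\|f\|_q^w\le\|f\|_w^w\le A^w\big(1+w\ln_+(\|f\|_\infty/A)\big).
\]
Since $\|f\|_\infty\lesssim1$ and $A\ge h^r$, the last factor is $O(\log(2/h))$,
and the claim follows.

\smallskip
\emph{The case $\rho\ge r/\kappa$ and $q=\infty$.}
Here $s=\rho$, so Lemma~\ref{lem:bootstrap} applies to all large $w$.
By~\eqref{eq:weak-nik},
\[
\|f\|_\infty\lesssim(\ell+1)^d\,2^{\ell/w}\,Y_w+h^r.
\]
As $2^\ell\lesssim h^{-2r/s}$, it remains to choose $w>2r/(s\eps)$.
\end{proof}

\section{Construction of fooling functions and point sets}
\label{sec:construction}

Fix a real function $\psi\in C_c^\infty(0,1)$ with range $[-1,1]$ and integral
zero. For $m\in\N$ and $0<b\le1/m$, consider the periodic row of bumps
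\[
g_{m,b}(x):=\sum_{j\in\Z}\psi\Big(\frac{x-j/m}b\Big).
\]

\begin{lemma}
\label{lem:bumps}
On $\T$, we have $\|g_{m,b}\|_q\asymp(mb)^{1/q}$ and
$\|g_{m,b}\|_{\B^r_{p,\theta}}\lesssim(mb)^{1/p}\,b^{-r}$.
\end{lemma}

\begin{proof}
The first claim holds because the bumps are disjoint. For the second, fix a large
$A$, let $k\in\N_0$, and put $\lambda=\max\{b,2^{-k}\}$. The convolution on $\R$
of $\psi(\cdot/b)$ with the inverse Fourier transform of $\varphi_k$ is bounded
by a constant times
\[
\min\{2^kb,(2^kb)^{-A}\}\,(1+|x|/\lambda)^{-A}.
\]
For $2^kb>1$, this uses the smoothness of $\psi$ and the vanishing moments of the
kernel. The $L_p(\T)$-norm of $\sum_j(1+|x-j/m|/\lambda)^{-A}$ is
$O((m\lambda)^{1/p})$ if $m\lambda\le1$, and $O(m\lambda)$ otherwise. Hence
\[
\|(g_{m,b})_k\|_p\lesssim
\begin{cases}
mb&\text{if }2^k\le m,\\
2^kb\,(m2^{-k})^{1/p}&\text{if }m\le2^k\le1/b,\\
(2^kb)^{-A}(mb)^{1/p}&\text{if }2^k\ge1/b.
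\end{cases}
\]
After multiplication by $2^{rk}$, these bounds increase geometrically up to
$2^k=1/b$, because $r>1/p$, and decrease geometrically afterwards.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\prod_i(a_i,a_i+b_i)$ be a box that avoids $P$. The function
$\prod_ig_{1,b_i}(x_i-a_i)$ vanishes on $P$. Both its $L_q$-norm and its Besov
norm are the products of the univariate ones, so their ratio is at least
$c|B|^\rho$ by Lemma~\ref{lem:bumps}. For all parameters in~\eqref{eq:standing},
this proves
\begin{equation}\label{eq:lower}
e(P)\gtrsim\disp(P)^\rho.
\end{equation}
Together with Theorem~\ref{thm:sampling} for $\kappa=d$, we obtain (a) and (b).

\smallskip
We turn to (c). Let $d'=d$ if $q>p$, and $d'=2$ otherwise. Put
\[
m=\big\lceil2^{\ell/(2d'-2)}\big\rceil,\qquad b=m^{1-d'},\qquad
f(x)=\sum_{i=1}^{d'}g(x_i)\quad\text{with}\quad g=g_{m,b}.
\]
Then $b\le1/m$ and $2^{-\ell}\lesssim b^2\le2^{-\ell}$.

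We claim that $f$ has a zero in every closed box
$I_1\times\dots\times I_d\subset[0,1]^d$ of volume $2^{-\ell}$. The function $g$
has a zero in each closed interval of length at least $b$, and it takes all
values of $[-1,1]$ on each closed interval of length at least $1/m$. Since
$|I_1|\cdots|I_{d'}|\ge b^2$, at most one of these $d'$ sides is shorter than
$b$. If there is none, we choose a zero of $g$ in each of them. Otherwise, say
$|I_1|<b$. Then $|I_2|\cdots|I_{d'}|>m^{1-d'}$, so one of these sides, say $I_2$,
is longer than $1/m$. We choose any $x_1\in I_1$, a point $x_2\in I_2$ with
$g(x_2)=-g(x_1)$, and zeros of $g$ in $I_3,\dots,I_{d'}$. This proves the claim.

Let $P_\ell$ consist of one zero of $f$ from each closed dyadic box of volume
$2^{-\ell}$ that lies in $(0,1)^d$. Let $S_\ell$ be the sparse grid
\[
S_\ell:=\bigcup_{|k|=\ell}\big(2^{-k_1}\Z\times\dots\times2^{-k_d}\Z\big)\cap[0,1)^d.
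\]
Both sets have $O(2^\ell\ell^{d-1})$ points and meet each of these dyadic boxes.
An open interval of length $L$ contains a closed dyadic interval of length at
least $L/4$, so both sets have dispersion at most $4^d2^{-\ell}$. Neither has a
point with $0<x_1<2^{-\ell}$, so both have dispersion at least $2^{-\ell}$.

Since $g$ has mean zero, integrating out $x_2,\dots,x_d$ shows that
$\|f\|_q\ge\|g\|_q$. Lemma~\ref{lem:bumps} and $mb=b^{(d'-2)/(d'-1)}$ give
\[
e(P_\ell)\ge\frac{\|f\|_q}{\|f\|_{\B^r_{p,\theta}}}
\gtrsim b^r\,(mb)^{1/q-1/p}\asymp2^{-\ell\gamma}.
\]
If $q\le p$, then $\gamma=r/2<r=\min\{\rho,r\}$. If $q>p$, then $\rho<r$ and
\[
\rho-\gamma=\frac{d}{2d-2}\Big(\rho-\frac rd\Big)>0.
\]

For $S_\ell$, we use the classical bound for Smolyak's algorithm,
\[
e(S_\ell,\B^{a}_{w,\infty},L_w)\lesssim2^{-\ell a}\ell^{d-1},
\qquad1\le w\le\infty,\quad a>1/w,
\]
see \cite[Section~5.3]{DTU} and \cite[Section~6]{BU}. We apply it with
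$w=\max\{p,q\}$ and $a=\min\{\rho,r\}>1/w$. This completes the proof, since
$\B^r_{p,\theta}\hookrightarrow\B^a_{w,\infty}$ by~\eqref{eq:nik}.
\end{proof}

\begin{example}[Sharpness for the discrepancy]
\label{ex:lattice}
For every prime $n$, there is a lattice $P=\{jz/n\bmod1\colon0\le j<n\}$ with
$z\in\Z^d$ and $\disc(P)\lesssim(\log n)^d/n$, see \cite[Chapter~5]{N}.
We recall the standard lower bound for lattices, cf.~\cite{BKUV}. By the
pigeonhole principle, there are integers $(a,b)\ne(0,0)$ with
$|a|,|b|\le\sqrt n$ and $az_1+bz_2\equiv0\bmod n$. The function
$e^{2\pi{\rm i}ax_1}-e^{-2\pi{\rm i}bx_2}$ vanishes on $P$. Its $L_q$-norm is at
least $1$ and its Besov norm is $O(n^{r/2})$. With~\eqref{eq:lower}, we get
\[
e(P)\gtrsim n^{-\min\{\rho,\,r/2\}}.
\]
Thus the exponent of the discrepancy in Theorem~\ref{thm:sampling} is best
possible. For $p\ge1$, it is the exact polynomial rate on every sequence of
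rank-1 lattices with star discrepancy $n^{-1+o(1)}$.
\end{example}

\begin{remark}[Open questions]
For $d\ge3$ and $\rho>r/d$, we have not determined the best exponent in a bound
for $e(P)$ by a power of $\disp(P)$. Our results place it between $r/d$ and
$\gamma$. We do not claim that the powers of the logarithm or the value of
$\theta_0$ are optimal. Finally, Theorem~\ref{thm:main}(c) rules out the
dispersion as a criterion for $L_2$-approximation in $H^\alpha_{\rm mix}$, but it
does not supply another one.
\end{remark}

\end{document}
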